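\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,dsfont}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\db}{\bar{\mathsf{d}}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Clocks from Scarce Information: Low-Rate Laws for Subjective Distortion with a Switching Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent receives $R$ nats per symbol, in advance, about a finite-alphabet i.i.d.\ source, and pays a fixed cost whenever it changes its action. We ask when it should switch if $R$ is small. Suppose that two inequivalent actions, or several equidistant ones, tie for best in the absence of information. We show that the distortion-rate function is then $D_0-\sigma\sqrt{2R}+\kappa(2R)^{3/4}+O(R)$, with explicit constants. Moreover, every sequence of long codes that attains the $R^{3/4}$ term behaves as a clock: the times between switches concentrate on the integer multiples of an explicit period of order $R^{-3/4}$. The phase of the clock must depend on the source. If instead the best uninformed action is unique and information has any value, the switching cost contributes a term of order $R/\ln(1/R)$, whose coefficient we also find. In the uniform binary example of Abin, Gohari and Eckford, their inner bounds miss the $\sqrt R$ term and their outer bounds miss the $R^{3/4}$ term.
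\end{abstract}

\section{Introduction}

Consider a bacterium that can run either of two metabolic programs. The two are equally good on average, the better one changes at random from moment to moment, and changing programs is expensive. Suppose that the bacterium can learn very little about its environment. It must then switch rarely, or the switches will cost more than the information is worth. Nothing in the environment has a rhythm, so one might expect the switches to occur at irregular times. How should they be timed?

This is a question about \emph{subjective distortion}, introduced by Abin, Gohari and Eckford \cite{AGE}, in which the distortion depends on the previous action as well as the current one. They derive inner bounds from Markov test channels, and outer bounds that relax or bound the effect of the memory. Their numerical example is a model of the bacterium above, and their bounds do not meet on it. Distortion measures with memory go back to Shannon \cite{Shannon}, and to Berger and Yu \cite{BergerYu}.

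The closest techniques come from channel coding. Squared input covariances govern the second-order term of mutual information at low signal-to-noise ratio \cite{PV}. Two-level signals with restricted transitions have been studied on the Gaussian channel \cite{BS,CS}, using Duncan's relation between information and causal estimation \cite{Duncan}. We borrow both the quadratic penalty and the use of a causal predictor from this work. In economics, periodic planning has been derived from a fixed cost per observation \cite{Reis}, and information costs have been combined with switching costs for agents who learn causally \cite{Woodford,SSM}. Fox and Tishby \cite{FT} find periodic policies for information-limited agents, in an example where the task rewards alternation and the periodicity disappears when information is expensive.

In this paper, we show that scarce information can itself create a period. We work in the model of \cite{AGE}, in which all information arrives in advance. When the best uninformed actions are tied and equidistant, we find the distortion-rate function up to $O(R)$ (Theorem~\ref{thm:tie}). We then prove that near-optimal agents wait approximately a whole number of periods between switches (Theorem~\ref{thm:clock}), with a phase that is set by the source (Theorem~\ref{thm:phase}). When the best uninformed action is unique, a different law holds, and it is attained by rare bursts (Theorem~\ref{thm:burst}).

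Section II gives the model and the two laws. Section III contains the achievability schemes, and Section IV the matching outer bounds and the structure of near-optimal agents. Section V treats the example of \cite{AGE}. The longer proofs are in the Appendix.

\section{Problem Setup and Low-Rate Laws}

\subsection{Setting}

Rates are in nats. The alphabets $\mathcal X$ and $\cY$ are finite, and the source $X_1,X_2,\dots$ is i.i.d.\ with a distribution $p_X$ of full support. For a switching cost $\gamma>0$, let
\begin{equation}\label{eq:d}
d(x,y,\hat y)=d_0(x,y)+\gamma\,\one(y\ne\hat y),\qquad
\db=\frac1n\sum_{i=1}^n d(X_i,Y_i,Y_{i-1}),
\end{equation}
where $Y_0$ is a fixed symbol. The distortion-rate function $D(R)$ is the infimum of $\limsup_n\E\db$ over sequences of block codes with at most $e^{nR}$ codewords.

\begin{definition}
A \emph{strategy} of rate $R$ and length $n$ consists of a finite-valued message $M$ with $I(M;X^n)\le nR$, and an action sequence $Y^n$ that is a function of $M$.
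\end{definition}

Every block code is a strategy. Conversely, apply Shannon's theorem \cite{Shannon,Berger} to blocks of length $n$, charging one switch per block boundary. This shows that every strategy of rate $R$ satisfies
\begin{equation}\label{eq:op}
D(R)\le\E\db+\gamma/n .
\end{equation}
We will often use the Donsker--Varadhan inequality in the form
\begin{equation}\label{eq:dv}
\E F(X^n,M)\le I(M;X^n)\quad\text{if }\ \E e^{F(X^n,\mu)}\le1\text{ for every fixed value }\mu\text{ of }M .
\end{equation}
Asymptotic notation refers to $R\to0$. Implied constants, and constants written $C$, depend only on $(p_X,d)$ and on parameters declared to be fixed.

\begin{definition}
Let $D_0=\min_y\E d_0(X,y)$, let $\cY_0$ be the set of minimizers, and let $m=|\cY_0|$. The problem is \emph{balanced} if $m\ge2$ and $\operatorname{Var}[d_0(X,y)-d_0(X,y')]$ has the same value $V>0$ for all distinct $y,y'\in\cY_0$.
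\end{definition}

A tie between exactly two actions is balanced unless their distortions are identical. A uniform source with Hamming distortion is balanced for every alphabet size $m\ge2$. For a balanced problem, put
\begin{equation}\label{eq:par}
k=m-1,\quad \sigma=\sqrt{\frac{kV}{2m}},\quad \kappa=\sqrt{\frac{2\gamma\sigma}{3m}},\quad
\theta=\sqrt{2R},\quad L=\left\lfloor k\sqrt{\frac{6\gamma}{m\sigma}}\;\theta^{-3/2}\right\rfloor ,
\end{equation}
and let $\tau(t)=(1-|t|/L)_+$. The integer $L$ will be the period of the clock.

\subsection{The two laws}

\begin{theorem}\label{thm:tie}
For every balanced problem,
\begin{equation}\label{eq:tie}
D(R)=D_0-\sigma\sqrt{2R}+\kappa\,(2R)^{3/4}+O(R).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:burst}
Suppose that $\cY_0=\{y^*\}$, and that $g_y(x)=d_0(x,y^*)-d_0(x,y)$ is positive for some $(x,y)$. Let $\beta\in(0,\infty)$ be the largest number such that $\E e^{\beta g_y(X)}\le1$ for all $y$. Then
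\begin{equation}\label{eq:burst}
D(R)=D_0-\frac R\beta+\bigl(2\gamma+o(1)\bigr)\frac{R}{\ln(1/R)} .
\end{equation}
\end{theorem}

If no $g_y(x)$ is positive, then $D(R)=D_0$ for all $R$. Ties that are not balanced are not treated here.

\begin{remark}
For two actions, the form \eqref{eq:d} is not essential to Theorem~\ref{thm:tie}. Given any $d$ with $\cY=\{0,1\}$, put $d_0(x,y)=d(x,y,y)$ and
\[
2\gamma=\E[d(X,0,1)+d(X,1,0)-d(X,0,0)-d(X,1,1)].
\]
Assume that $\gamma>0$ and that $d_0$ is balanced. The surcharge $d-d_0$ vanishes except at switches, which alternate in direction. If $\lambda$ is the expected switching frequency, Hoeffding's lemma and \eqref{eq:dv} show that the mean surcharge is within $\eta\lambda+O(R/\eta+1/n)$ of $\gamma\lambda$, for every $\eta>0$. Comparing with the costs $\gamma\pm\eta$ gives \eqref{eq:tie} with $o(R^{3/4})$ in place of $O(R)$.
\end{remark}

\section{Achievability}

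\subsection{Achievability via a clock with a source-dependent phase}

Choose a phase $\Phi$ uniformly from $\mathbb Z_L$. Draw a fresh uniform action from $\cY_0$ at time $1$ and at every time congruent to $\Phi$ modulo $L$, and hold the action in between. Our test channel is an exponential tilt of this distribution. The tilt acts on the phase as well as on the actions.

\begin{proposition}\label{prop:ach}
For a balanced problem and small $R$, there is a strategy $M=(\Phi,Y^n)$ of rate $R$ and length $n\sim1/(2R)$ which, after time $1$, switches only at times congruent to $\Phi$ modulo $L$, and which satisfies
\[
\E\db\le D_0-\sigma\theta+\kappa\theta^{3/2}+O(R),\qquad I(\Phi;X^n)=O(nR^{5/4}).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{apx:ach}.\end{proof}

With \eqref{eq:op}, this proves the upper bound in Theorem~\ref{thm:tie}.

\subsection{Achievability via rare bursts}

When $y^*$ is the unique best uninformed action, the agent leaves it only on rare stretches, of length of order $\ln(1/R)$, on which the source strongly favors another action. This resembles on-off signaling at low power \cite{Verdu}. The constant $\beta$ is the magnitude of the classical rate-distortion slope at zero rate \cite{Berger}.

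\begin{proposition}\label{prop:bach}
Under the assumptions of Theorem~\ref{thm:burst}, $D(R)$ is at most the right side of \eqref{eq:burst}.
\end{proposition}
\begin{proof}See Appendix~\ref{apx:bach}.\end{proof}

\section{Outer Bounds and Their Consequences}

\subsection{Infeasibility via linear prediction}

Assume that the problem is balanced. We first remove the actions outside $\cY_0$.

\begin{lemma}\label{lem:prune}
Given a strategy with $nR\ge1$, replace each action outside $\cY_0$ by the latest earlier action in $\cY_0$, or by a fixed element of $\cY_0$ if there is none. Let $\nu$ be the expected fraction of replaced actions. Then $\E\db$ decreases by at least $\eta\nu-O(R)$, for a constant $\eta>0$.
\end{lemma}
\begin{proof}See Appendix~\ref{apx:prelim}.\end{proof}

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and read the indices $J+t$ modulo $n$. For any function $U$ of the message, define
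\[
\lambda=\PP(Y_J\ne Y_{J+1}),\qquad
\rho_U(t)=1-\frac mk\,\PP(Y_J\ne Y_{J+t}\mid U,J),\qquad \rho(t)=\E\rho_U(t).
\]
Thus $\lambda$ is the switching frequency and $\rho$ is the autocorrelation of the actions. The next bound says that an agent pays for switching, and also for being predictable.

\begin{proposition}\label{prop:conv}
Fix an integer $K\ge1$. In a balanced problem, every strategy with $nR\ge1$ and actions in $\cY_0$ satisfies
\begin{equation}\label{eq:conv}
\E\db\ge D_0-\sigma\theta+\gamma\lambda+\frac{\sigma\theta^3}{2k}\sum_{t=1}^{KL}\E[\rho_U(t)^2]-\mathcal E .
\end{equation}
Here $\mathcal E=O(R)$ if $U$ is constant, and $\mathcal E=o(R^{3/4})$ if $I(U;X^n)+1=o(nR^{5/4})$.
\end{proposition}
\begin{proof}See Appendix~\ref{apx:conv}.\end{proof}

It remains to trade off the two costs. By the union bound,
\[
\epsilon(t)\triangleq\frac mk\bigl[\lambda t-\PP(Y_J\ne Y_{J+t})\bigr]=\rho(t)-1+\frac mk\lambda t\ \ge\ 0 .
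\]
Completing the square gives
\[
\E[\rho_U(t)^2]=\E(\rho_U(t)-\tau(t))^2+2\tau(t)\epsilon(t)+2\tau(t)-\tau(t)^2-\frac{2m}k\lambda t\,\tau(t).
\]
We have $\sum_{t\ge1}(2\tau(t)-\tau(t)^2)\ge2L/3-1$ and $\sum_{t\ge1}t\tau(t)\le L^2/6$. Also, \eqref{eq:par} gives $m\sigma\theta^3L^2/(6k^2)\le\gamma$ and $\sigma\theta^3L/(3k)=\kappa\theta^{3/2}+O(\theta^3)$. Substituting in \eqref{eq:conv}, and absorbing $O(\theta^3)$ into $\mathcal E$, we obtain
\begin{equation}\label{eq:master}
\E\db\ge D_0-\sigma\theta+\kappa\theta^{3/2}
+\frac{\sigma\theta^3}{2k}\sum_{t=1}^{KL}\Bigl[\E(\rho_U(t)-\tau(t))^2+2\tau(t)\epsilon(t)\Bigr]-\mathcal E .
\end{equation}
Every term of the sum is nonnegative. Taking $U$ constant and using Lemma~\ref{lem:prune} completes the proof of Theorem~\ref{thm:tie}.

\begin{remark}
Let $\lambda$ be of order $1/L$. Suppose that $Y^n$ is distributed as a stationary Markov chain on $\cY_0$ with all switches equally likely, or as a sequence redrawn independently and uniformly at fixed, equally spaced times. In both cases the sum in \eqref{eq:conv}, with $U$ constant, is asymptotic to $k/(2m\lambda)$ as $R\to0$ and then $K\to\infty$. Since
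\[
\gamma\lambda+\frac{\sigma\theta^3}{4m\lambda}\ge\sqrt{\frac32}\,\kappa\theta^{3/2},
\]
both lose a factor of at least $\sqrt{3/2}$ in the $R^{3/4}$ term.
\end{remark}

\subsection{Near-optimal agents are clocks}

\begin{definition}
A sequence of strategies for a balanced problem is \emph{efficient} if $R\to0$, $n\ge R^{-2}$, and $\E\db\le D(R)+o(R^{3/4})$.
\end{definition}

Let $T$ be the time from a typical switch to the next one. That is, conditionally on $Y_J\ne Y_{J+1}$, let $T$ be the least $t\ge1$ with $Y_{J+t}\ne Y_{J+t+1}$.

\begin{theorem}\label{thm:clock}
Along every efficient sequence for a balanced problem, $\lambda L\to(m-1)/m$ and
\[
\operatorname{dist}\bigl(T/L,\ \{1,2,3,\dots\}\bigr)\to0\quad\text{in probability.}
\]
If $m=2$, then also $\PP(T<3L/2)\to1/2$.
\end{theorem}

The ticks of this clock cannot be predicted from data that say too little about the source.

\begin{theorem}\label{thm:phase}
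Along an efficient sequence for a balanced problem, let $U$ be any function of the message with $I(U;X^n)=o(nR^{5/4})$. Then, for every fixed $K$,
\begin{equation}\label{eq:phase}
\max_{1\le t\le KL}\ \E\left|\PP(Y_J\ne Y_{J+t}\mid U,J)-\frac{m-1}m\min\Bigl(\frac tL,1\Bigr)\right|\to0 .
\end{equation}
The statement becomes false if $o(nR^{5/4})$ is replaced by $O(nR^{5/4})$.
\end{theorem}
\begin{proof}[Proof of Theorems \ref{thm:clock} and \ref{thm:phase}]See Appendix~\ref{apx:clock}.\end{proof}

\begin{remark}
It follows that the phase must drift. Cut time into windows of length $w$, where $wR^{5/4}\to\infty$. Suppose that in each window all switches lie within $L/10$ of some translate of $L\mathbb Z$, which may depend on the source. Let $U$ list these translates, rounded to multiples of $L/10$. Then $H(U)\le\lceil n/w\rceil\ln10=o(nR^{5/4})$. But for $t=\lfloor L/2\rfloor$, the conditional probability in \eqref{eq:phase} is zero with probability at least $1/5-o(1)$. Such strategies are therefore not efficient.
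\end{remark}

\subsection{Infeasibility via rarity of large gains}

With a unique best uninformed action, the agent would like to spread the cost $2\gamma$ of a burst over a large gain. However, the source contains too few stretches with gain much above $\beta^{-1}\ln(1/R)$. This gives the other half of Theorem~\ref{thm:burst}.

\begin{proposition}\label{prop:bconv}
Under the assumptions of Theorem~\ref{thm:burst}, $D(R)$ is at least the right side of \eqref{eq:burst}.
\end{proposition}
\begin{proof}See Appendix~\ref{apx:bconv}.\end{proof}

\section{Numerical Example}

The example of \cite[Sec.~V]{AGE} has binary alphabets, Hamming distortion, and a cost $c>0$ for each transition $0\to1$. Since switches alternate in direction, this is equivalent to $\gamma=c/2$. For a uniform source, $m=2$ and $\sigma=1/2$, so
\begin{equation}\label{eq:ex}
D(R)=\frac12-\sqrt{\frac R2}+\sqrt{\frac c{12}}\,(2R)^{3/4}+O(R),\qquad
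L=\bigl\lfloor\sqrt{3c}\,(2R)^{-3/4}\bigr\rfloor .
\end{equation}
For a source with $\PP(X=1)=p\in(0,1/2)$, Theorem~\ref{thm:burst} applies with $D_0=p$, $\beta=\ln\frac{1-p}p$ and $2\gamma=c$.

We compare \eqref{eq:ex} with the bounds of \cite{AGE}, writing the symbols as $\pm1$. In their Markov inner bound, $X$ is independent of the previous action $\hat Y$, and the rate simplifies to $R=I(X;Y,\hat Y)$. The distortion is $\frac12-\E F/c$, where
\[
F=\frac c2X(Y-\hat Y)-\frac{c^2}2\one(Y\ne\hat Y).
\]
Since $\cosh c\le e^{c^2/2}$, \eqref{eq:dv} gives $\E F\le R$. So this bound, its memoryless special case, and their convex envelopes all have distortion at least $\frac12-R/c$. They miss the $\sqrt R$ term.

The outer bounds $\mathtt R_{O_1}$ and $\mathtt R_{O_2}$ of \cite{AGE} charge no switching cost for an action that is constant on a block of one or two letters. The test channel $\PP(y\mid x)=\frac12(1+\alpha y\sum_ix_i)$ on such a block has distortion $(1-\alpha)/2$ and rate $\alpha^2/2+O(\alpha^4)$ per letter. Both bounds therefore allow distortion $\frac12-\sqrt{R/2}+O(R)$, and miss the $R^{3/4}$ term. The remaining outer bound, \cite[Theorem~3]{AGE}, is zero for $D\ge\frac12-c$.

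The table shows the scales for $c=1$. It lists terms of \eqref{eq:ex}, without the $O(R)$ remainder, alongside the limit $R/c$ on the gain of the Markov inner bound.
\begin{center}
\begin{tabular}{c|cccc}
$R$ & $\sqrt{R/2}$ & $\kappa(2R)^{3/4}$ & $L$ & $R/c$\\ \hline
$10^{-4}$ & $7.1\cdot10^{-3}$ & $4.9\cdot10^{-4}$ & $1.0\cdot10^{3}$ & $10^{-4}$\\
$10^{-6}$ & $7.1\cdot10^{-4}$ & $1.5\cdot10^{-5}$ & $3.3\cdot10^{4}$ & $10^{-6}$\\
$10^{-8}$ & $7.1\cdot10^{-5}$ & $4.9\cdot10^{-7}$ & $1.0\cdot10^{6}$ & $10^{-8}$
\end{tabular}
\end{center}

\appendix

\subsection{Coordinates and Proof of Lemma 1}\label{apx:prelim}

In a balanced problem, identify $\cY_0$ with the vertices of a regular simplex of unit vectors in $\mathbb R^k$, so that $\ip y{y'}=1-\frac mk\one(y\ne y')$. Let $a(x)$ be the average of $d_0(x,y)$ over $y\in\cY_0$. There is a unique $\xi(x)\in\mathbb R^k$ with
\[
d_0(x,y)=a(x)-\sigma\ip{\xi(x)}y,\qquad y\in\cY_0 .
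\]
The tie gives $\E\xi(X)=0$. Balance gives $\E\ip{\xi(X)}{y-y'}^2=|y-y'|^2$ for all $y,y'\in\cY_0$, so by polarization $\xi(X)$ has identity covariance. Because $\xi$ is bounded, $\psi(h)=\ln\E e^{\ip h{\xi(X)}}$ has bounded third derivatives. Hence, for all $h$,
\begin{equation}\label{eq:psi}
\bigl|\psi(h)-\tfrac12|h|^2\bigr|\le C|h|^3,\qquad |\nabla\psi(h)-h|\le C|h|^2 .
\end{equation}

Write $\xi_i=\xi(X_i)$. For sequences of $n$ vectors, inner products and squared norms are summed over time. For a strategy with actions in $\cY_0$, let $G=\frac1n\E\ip Y\xi$, and let $S$ count the switches at times $2,\dots,n$. Then
\begin{equation}\label{eq:dist}
\E\db=D_0-\sigma G+\gamma\,\E S/n+O(1/n),\qquad \E S/n=\lambda+O(1/n),
\end{equation}
and $\rho_U(t)=\E[\ip{Y_J}{Y_{J+t}}\mid U,J]$.

\begin{proof}[Proof of Lemma \ref{lem:prune}]
Let $Y'$ be the new sequence. If $Y'$ switches at a time $i\ge2$, then so does $Y$. The switching cost therefore rises by at most $\gamma/n\le\gamma R$. For $y\notin\cY_0$ and $y'\in\cY_0$, the variable $d_0(X,y)-d_0(X,y')$ has positive mean. So there are $b,\eta>0$ with $\E e^{b[\eta-d_0(X,y)+d_0(X,y')]}\le1$ for all such pairs. Apply \eqref{eq:dv} to the sum of these exponents over the replaced positions. This gives
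\[
\frac1n\E\sum_i[d_0(X_i,Y_i)-d_0(X_i,Y_i')]\ge\eta\nu-R/b .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition 1}\label{apx:ach}

Put $s=\theta^2L$, $N=\lceil1/s\rceil$ and $n=NL$. Then $s\asymp\theta^{1/2}$, $n\theta^2\to1$ and $n\theta^3=O(s^2)$. Let $Q$ be the distribution of $M=(\Phi,Y^n)$ described in Section III-A. Times $i$ and $j$ share a draw with probability $\tau(i-j)$, so
\[
\E_QY_i=0,\qquad \E_Q[Y_iY_j^\top]=\tau(i-j)I_k/k .
\]
Let $\E_0$ denote expectation under $p_X^n\times Q$. For $\alpha\in[\theta/2,2\theta]$, define
\[
\Lambda=\exp\Bigl(\alpha\ip Y\xi-\sum_i\psi(\alpha Y_i)\Bigr),\qquad Z=\E_0[\Lambda\mid X^n].
\]
Our strategy is the joint distribution with density $\Lambda/Z$ relative to $p_X^n\times Q$. Its source marginal is $p_X^n$, and we write $\E$ for its expectation. All estimates below are uniform in $\alpha$. By \eqref{eq:psi}, and by Jensen's inequality for the last bound,
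\begin{equation}\label{eq:basic}
\E_0[\Lambda\mid M]=1,\qquad \E_0[\Lambda^4\mid M]\le C,\qquad \ln Z\ge-\sum_i\E_Q\psi(\alpha Y_i)\ge-C .
\end{equation}

\emph{Step 1: Moments of $Z$.} For $1\le j\le4$, take independent copies $Y^{(1)},\dots,Y^{(j)}$ from $Q$. Integrating out the source and using \eqref{eq:psi},
\[
\E Z^j=e^{O(s^2)}\,\E e^W,\qquad W=\alpha^2\sum_{a<b}\ip{Y^{(a)}}{Y^{(b)}} .
\]
Condition on the $j$ phases, and write $W=W_1+\dots+W_N$ according to consecutive time intervals of length $L$. Each $W_q$ is centered and bounded by $Cs$. Every copy is redrawn in every interval, so $(W_1,\dots,W_q)$ is independent of $(W_{q+2},\dots,W_N)$. Hence only $O(N)$ terms of $W^3$ have nonzero mean, and $\E W^3=O(Ns^3)=O(s^2)$. Hoeffding's inequality, applied separately to the even and odd terms, gives $\PP(|W|>u)\le4e^{-u^2/(Cs)}$. Thus $\E W^2=O(s)$ and $\E[W^4e^{|W|}]=O(s^2)$. These bounds hold for every choice of phases.

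Now average over the phases. The terms of $W$ for different pairs $(a,b)$ are uncorrelated, so Taylor's theorem gives
\[
\E Z^j=1+\binom j2v+O(s^2),\qquad
v=\frac{\alpha^4}{2k}\sum_{i,i'=1}^n\tau(i-i')^2\le\frac{n\alpha^4}{2k}\Bigl(\frac{2L}3+1\Bigr)=O(s).
\]
Consequently $\E(Z-1)^2=v+O(s^2)$, while $\E(Z-1)^3$ and $\E(Z-1)^4$ are $O(s^2)$. Since $\E Z=1$ and $Z$ is bounded away from zero, expanding the logarithm to third order yields
\begin{equation}\label{eq:lnZ}
0\le-\E\ln Z=\frac v2+O(s^2)\le\frac{n\alpha^4L}{6k}+O(s^2).
\end{equation}
Also, by the Cauchy--Schwarz inequality, every $f=f(X^n,M)$ satisfies
\begin{equation}\label{eq:change}
\bigl|\E f-\E_0[\Lambda f]\bigr|=\bigl|\E_0[\Lambda f(1-Z)/Z]\bigr|\le C\sqrt{s\,\E_0[\Lambda^2f^2]} .
\end{equation}

\emph{Step 2: Rate.} Let $\mathcal I(\alpha)=\E\ln(\Lambda/Z)$. This is the divergence from a product distribution, so $I(M;X^n)\le\mathcal I(\alpha)$. By \eqref{eq:psi},
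\[
\E_0[\Lambda\ln\Lambda]=\sum_i\E_Q\bigl[\ip{\alpha Y_i}{\nabla\psi(\alpha Y_i)}-\psi(\alpha Y_i)\bigr]=\frac{n\alpha^2}2+o(1).
\]
Apply \eqref{eq:change} to $f=\ln\Lambda$, using $(\Lambda\ln\Lambda)^2\le1+\Lambda^4$. With \eqref{eq:lnZ}, this gives $\mathcal I(\alpha)=n\alpha^2/2+o(1)$. Thus $\mathcal I(\theta/2)\to1/8$ and $\mathcal I(2\theta)\to2$, whereas $nR\to1/2$. By continuity, we may choose $\alpha$ with $\mathcal I(\alpha)=nR$.

\emph{Step 3: Distortion.} By \eqref{eq:psi}, $nR=n\alpha G-n\alpha^2/2-\E\ln Z+O(s^2)$. Using \eqref{eq:lnZ},
\begin{align*}
G&\ge\frac{\theta^2}{2\alpha}+\frac\alpha2-\frac{\alpha^3L}{6k}-O(\theta^2)\\
&\ge\theta-\frac{\theta^3L}{6k}+\frac{(\alpha-\theta)^2}{4\theta}-Cs|\alpha-\theta|-O(\theta^2)
\ \ge\ \theta-\frac{\theta^3L}{6k}-O(\theta^2).
\end{align*}
The last step minimizes over $|\alpha-\theta|$ and uses $s^2\theta=O(\theta^2)$.

Under $Q$ and given $\Phi$, the count $S$ is binomial with $N$ or $N-1$ trials and success probability $k/m$. For $f=S-Nk/m$, \eqref{eq:basic} gives $\E_0[\Lambda f]=O(1)$ and $\E_0[\Lambda^2f^2]=O(N)$. So $\E S=Nk/m+O(1)$ by \eqref{eq:change}. Now \eqref{eq:dist} and \eqref{eq:par} give
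\[
\E\db\le D_0-\sigma\theta+\frac{\sigma\theta^3L}{6k}+\frac{\gamma k}{mL}+O(\theta^2)
=D_0-\sigma\theta+\kappa\theta^{3/2}+O(\theta^2).
\]

\emph{Step 4: Information in the phase.} Let $Z_\Phi=\E_0[\Lambda\mid X^n,\Phi]$. The conditional estimates of Step 1, for two copies with equal phases, give $\E_0Z_\Phi^2=1+O(s)$. The distribution of $\Phi$ given $X^n$ has density $Z_\Phi/Z$ relative to the uniform one. Bounding relative entropy by the $\chi^2$-divergence, and using $Z=\E_0[Z_\Phi\mid X^n]$,
\[
I(\Phi;X^n)\le\E_0(Z_\Phi/Z-1)^2\le C\,\E_0(Z_\Phi-Z)^2\le C\,\E_0(Z_\Phi-1)^2=O(s).
\]
Since $s\asymp nR^{5/4}$, the proof is complete.

\subsection{Proof of Proposition 2}\label{apx:bach}

Choose $y\ne y^*$ with $\E e^{\beta g_y(X)}=1$. Under the distribution $\tilde p=p_Xe^{\beta g_y}$, the mean $\mu$ of $g_y$ is positive, by strict convexity of $b\mapsto\E e^{bg_y(X)}$. Fix $\delta\in(0,1)$, and let
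\[
n=\left\lfloor\frac{(1-\delta)\ln(1/R)}{\beta\mu}\right\rfloor,\qquad
\Sigma=\sum_{i=1}^ng_y(X_i),\qquad \mathcal A=\{|\Sigma-n\mu|\le\delta n\mu\}.
\]
Under $\tilde p^{\,n}$, let $q$ be the probability of $\mathcal A$, and let $h$ be the conditional mean of $\Sigma$ given $\mathcal A$. Then $q\to1$ and $h\ge(1-\delta)n\mu$. Put $\pi=nR/(\beta h+\delta)=O(R)$.

Given $X^n$, play $y$ on the whole block with probability $a=\pi e^{\beta\Sigma}\one(\mathcal A)/q$, and otherwise play $y^*$ on the whole block. This is well defined for small $R$, since $\max a=O(R^{\delta^2})$. We have $\E a=\pi$. Using $\ln u\le u-1$,
\begin{align*}
I(X^n;Y^n)&=\E\Bigl[a\ln\frac a\pi+(1-a)\ln\frac{1-a}{1-\pi}\Bigr]\\
&\le\pi(\beta h-\ln q)+\frac{\operatorname{Var}a}{1-\pi}=\pi(\beta h+o(1))\le nR .
\end{align*}
Apply Shannon's theorem to these blocks, charging $2\gamma$ for each block on which $y$ is played. Up to one initial switch, this is at least the true switching cost. Therefore
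\[
D_0-D(R)\ge\frac{\pi(h-2\gamma)}n=\frac R\beta-R\,\frac{2\gamma+\delta/\beta}{\beta h+\delta}.
\]
Since $\beta h\ge(1-\delta)^2\ln(1/R)-O(1)$ and $\delta$ is arbitrary, the claim follows.

\subsection{Proof of Proposition 3}\label{apx:conv}

Put $\ell=KL$ and $s=\theta^2\ell\asymp\theta^{1/2}$, and take $R$ small enough that $s\le1/2$. Let $r_{ij}=\E[\ip{Y_i}{Y_j}\mid U]$. Define a strictly lower triangular $n\times n$ matrix, depending on $U$, by
\[
B_{ij}=\frac{\theta^2}k\,r_{ij}\,\one(0<i-j\le\ell).
\]
It acts on sequences of vectors by $(B\xi)_i=\sum_jB_{ij}\xi_j$. Its absolute row and column sums are at most $s$. Hence its operator norm satisfies $\|B\|\le s$. Its Frobenius norm satisfies $\|B\|_F^2\le n\theta^2s$.

\emph{Step 1: A test function.} Define
\[
z=\theta(I+B^\top)^{-1}Y,\qquad h=z-B\xi,\qquad F=\sum_{i=1}^n\bigl[\ip{h_i}{\xi_i}-\psi(h_i)\bigr].
\]
For a fixed value of $M$, the vector $h_i$ depends only on $X_1,\dots,X_{i-1}$. Integrating out $X_n,X_{n-1},\dots,X_1$ in turn shows that $e^F$ has mean one. So $\E F\le nR$ by \eqref{eq:dv}. The choice of $z$ gives the identity
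\[
\ip h\xi-\tfrac12|h|^2=\theta\ip Y\xi-\tfrac12|z|^2-\ip\xi{B\xi}-\tfrac12|B\xi|^2 .
\]
The Neumann series gives $|z_i|\le2\theta$ and $z=\theta(Y-B^\top Y+w)$ with $|w_i|\le2s^2$. Since $B$ is a function of $U$,
\[
\tfrac12\E|z|^2=\frac{n\theta^2}2-\theta^2\E\ip Y{BY}+O(n\theta^2s^2)
=\frac{n\theta^2}2-k\,\E\|B\|_F^2+O(n\theta^3).
\]
Also $|(B\xi)_i|\le Cs$. So, by \eqref{eq:psi}, there is a constant $C_1$ with
\[
\sum_i\psi(h_i)\le\tfrac12|h|^2+C_1n\theta^3+C_1s|B\xi|^2 .
\]
Let
\[
A=B+(\tfrac12+C_1s)B^\top B,\qquad \Xi=\ip\xi{A\xi}-k\operatorname{tr}A .
\]
Note that $\operatorname{tr}A=\frac12\|B\|_F^2+O(n\theta^3)$. Combining these facts,
\[
\frac{n\theta^2}2\ge\E F\ge n\theta G-\frac{n\theta^2}2+\frac k2\,\E\|B\|_F^2-\E\Xi-O(n\theta^3).
\]
At most $\ell^2$ pairs $(i,i+t)$ with $t\le\ell$ wrap around modulo $n$, so
\[
\frac{k^2}{n\theta^4}\,\E\|B\|_F^2\ge\sum_{t=1}^\ell\E[\rho_U(t)^2]-\frac{\ell^2}n .
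\]
Since $nR\ge1$, we have $\theta^3\ell^2/n=O(\theta^2)$. Therefore
\[
G\le\theta-\frac{\theta^3}{2k}\sum_{t=1}^\ell\E[\rho_U(t)^2]+\frac{\E\Xi}{n\theta}+O(\theta^2).
\]
By \eqref{eq:dist}, this is \eqref{eq:conv} with $\mathcal E=\sigma\,\E\Xi/(n\theta)+O(R)$. If $U$ is constant, then $A$ is deterministic and $\E\Xi=0$.

\emph{Step 2: Weakly informative $U$.} We use the Hanson--Wright inequality \cite[Theorem~1.1]{RV}. If $\zeta\in\mathbb R^n$ has independent, centered, uniformly bounded coordinates, then for every fixed matrix $A$ and every $u\ge0$,
\[
\PP\bigl(|\zeta^\top A\zeta-\E\zeta^\top A\zeta|>u\bigr)\le2\exp\Bigl(-c_0\min\Bigl\{\frac{u^2}{\|A\|_F^2},\frac u{\|A\|}\Bigr\}\Bigr),
\]
where $c_0>0$ depends only on the bound.

For small $R$ and every value of $U$, we have $\|A\|\le1$ and $\|A\|_F^2\le\Gamma\triangleq Cn\theta^{5/2}$. Split $\Xi$ into the $k$ centered quadratic forms $\Xi_a$ given by the coordinates of $\xi$. Put $\phi(u)=c_0\min\{u^2/\Gamma,u\}$. For fixed $A$, under the source distribution, $\PP(\phi(|\Xi_a|)>u)\le2e^{-u}$, and so $\E e^{\phi(|\Xi_a|)/2}\le3$. Applying \eqref{eq:dv} with $U$ in place of $M$,
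\[
\E\phi(|\Xi_a|)\le\iota\triangleq2I(U;X^n)+2\ln3 .
\]
Since $u\le\sqrt{\Gamma\phi(u)/c_0}+\phi(u)/c_0$, Jensen's inequality gives $\E|\Xi|\le C(\sqrt{\Gamma\iota}+\iota)$. If $\iota=o(n\theta^{5/2})$, then $\E|\Xi|=o(n\theta^{5/2})$, and $\mathcal E=o(\theta^{3/2})$ as required.

\subsection{Proof of Theorems 3 and 4}\label{apx:clock}

\emph{Step 1: Reduction.} By Lemma~\ref{lem:prune} and \eqref{eq:op}, removing the actions outside $\cY_0$ preserves efficiency and changes $o(n/L)$ actions in expectation. This changes $\lambda L$ and the left side of \eqref{eq:phase} by $o(1)$. Each changed action affects $O(1)$ entries in the list of times between consecutive switches. Step 2 shows that the expected length $n\lambda$ of this list has order $n/L$ for the modified strategies. So the distribution of $T$ changes by $o(1)$ in total variation. We may therefore assume that all actions lie in $\cY_0$.

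\emph{Step 2: The autocorrelation is triangular.} Let $U$ be as in Theorem~\ref{thm:phase}, possibly constant. We have $nR^{5/4}\to\infty$ and $\theta^3\asymp R^{3/4}/L$. So Theorem~\ref{thm:tie} and \eqref{eq:master} give
\begin{equation}\label{eq:slack}
\frac1L\sum_{t=1}^{KL}\E(\rho_U(t)-\tau(t))^2\to0,\qquad \frac1L\sum_{t=1}^L\tau(t)\epsilon(t)\to0 .
\end{equation}
For $1\le t\le L$,
\[
\epsilon(t)-(\rho(t)-\tau(t))=\Bigl(\frac mk\lambda L-1\Bigr)\frac tL .
\]
Multiply by $\tau(t)/L$ and sum over $t$. The left side tends to zero by \eqref{eq:slack}, and $\sum_tt\tau(t)/L^2\to1/6$. Hence $\lambda L\to k/m$.

Next, $\E|\rho_U(t+1)-\rho_U(t)|\le m\lambda/k$. So $t\mapsto\E|\rho_U(t)-\tau(t)|$ has Lipschitz constant $O(1/L)$, and by \eqref{eq:slack} it tends to zero uniformly for $t\le KL$. This is \eqref{eq:phase}. In particular, $\max_{t\le KL}|\rho(t)-\tau(t)|\to0$ and $\epsilon(L)\to0$.

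For the last claim of Theorem~\ref{thm:phase}, concatenate independent copies of the strategy in Proposition~\ref{prop:ach}, and let $U$ list their phases. This sequence is efficient, and $I(U;X^n)=O(nR^{5/4})$. For $t=\lfloor L/2\rfloor$, the conditional probability in \eqref{eq:phase} is zero with probability at least $1/2-o(1)$. So \eqref{eq:phase} fails.

\emph{Step 3: Short waits are rare.} Let $\Delta_t=Y_{J+t+1}-Y_{J+t}$, and let $\E^*$ denote expectation given $\Delta_0\ne0$. On this event, let $0=T_0<T_1<T_2<\cdots$ be the times $t\ge0$ with $\Delta_t\ne0$. Put $V_j=(T_j-T_{j-1})/L$. Given $Y^n$, the conditioning selects a uniformly random switch on the cycle. Hence every $V_j$ has the distribution of $T/L$, and $\E^*V_j\le1/(\lambda L)=O(1)$.

Let $N$ count the times $0\le t<L$ with $\Delta_t\ne0$. Then $(N-1)_+$ counts those whose successor is also below $L$. Therefore
\[
\frac km\,\epsilon(L)\ge\E N-\PP(N\ge1)=\E(N-1)_+=\lambda L\,\E^*(1-V_1)_+ .
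\]
By Step 2, $\E^*(1-V_j)_+\to0$ for every $j$.

\emph{Step 4: Waits are whole periods.} Put $\omega_j=-\ip{\Delta_0}{\Delta_{T_j}}$. If the first two switches are $y\to y'\to y''$, then
\[
\omega_1=\ip{y-y'}{y''-y'}=1+\frac2k+\ip y{y''}\ge\frac mk .
\]
The partial sums of the $\omega_j$ telescope, and are at most $4$ in absolute value. Write $\nabla^2\rho(t)=\rho(t+1)-2\rho(t)+\rho(t-1)$. By stationarity, $\nabla^2\rho(t)=-\E\ip{\Delta_0}{\Delta_t}$. So, for any fixed smooth $f$ with compact support in $(0,\infty)$,
\begin{equation}\label{eq:palm}
\lambda L\,\E^*\sum_{j\ge1}\omega_jf(T_j/L)=L\sum_{t\ge1}f(t/L)\,\nabla^2\rho(t)=f(1)+o(1).
\end{equation}
For the last equality, sum by parts twice. The second differences of $f(t/L)$ are $O(L^{-2})$ and are supported on $t=O(L)$. By Step 2, replacing $\rho$ by $\tau$ therefore costs $o(1)$. Finally, $\nabla^2\tau(t)=\one(t=L)/L$ for $t\ge1$.

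By tightness, every subsequence has a further subsequence along which $(V_j,\omega_j)_{j\ge1}$ converges in distribution. Keep the same letters for the limit. The limiting $V_j$ are identically distributed and at least $1$, and $\omega_1\ge m/k$.

The random sum in \eqref{eq:palm} is bounded by $4\int|f'|$, by Abel summation. By Step 3, all its terms beyond a fixed index vanish with probability $1-o(1)$. We may thus pass to the limit:
\[
\sum_{j\ge1}\E\bigl[\omega_jf(V_1+\dots+V_j)\bigr]=\frac mk f(1).
\]
Since $V_1+\dots+V_j\ge j$, both sides integrate $f$ against signed measures that are finite on bounded sets. These measures are equal. Hence, for every bounded Borel set $\mathcal B\subset(0,\infty)$,
\begin{equation}\label{eq:meas}
\sum_{j\ge1}\E\bigl[\omega_j\one(V_1+\dots+V_j\in\mathcal B)\bigr]=\frac mk\one(1\in\mathcal B).
\end{equation}

Let $\mathcal B_q=(0,q)\setminus\mathbb Z$. We show by induction that $\PP(V_1\in\mathcal B_q)=0$ for every integer $q\ge1$. The case $q=1$ holds because $V_1\ge1$. Suppose that it holds for $q$. If $j\ge2$ and $V_1+\dots+V_j<q+1$, then every summand is less than $q$, so almost surely the sum is an integer. Thus \eqref{eq:meas} with $\mathcal B=\mathcal B_{q+1}$ reduces to $\E[\omega_1\one(V_1\in\mathcal B_{q+1})]=0$. As $\omega_1>0$, the induction is complete.

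Every subsequential limit of $T/L$ is therefore supported on the positive integers, which proves the convergence in Theorem~\ref{thm:clock}. If $m=2$, then $\omega_1=4$, and \eqref{eq:meas} with $\mathcal B=\{1\}$ gives $\PP(V_1=1)=1/2$.

\subsection{Proof of Proposition 4}\label{apx:bconv}

Consider any strategy of rate $R$. An \emph{excursion} is a maximal time interval on which $Y_i\ne y^*$. An excursion made of $j$ runs of constant action accounts for $j+1$ switches, apart from at most two switches in total that are missing at the ends of the block. Cut each such excursion into $\lceil j/2\rceil\le(j+1)/2$ \emph{segments} of at most two runs. Let $G_r$ be the sum of $g_{Y_i}(X_i)$ over segment $r$. Then
\[
n(D_0-\E\db)\le\E\sum_r(G_r-2\gamma)+2\gamma,\qquad \beta\,\E\sum_rG_r\le nR,
\]
where the second inequality is \eqref{eq:dv} with $F=\beta\sum_ig_{Y_i}(X_i)$.

Fix $b\in(0,\beta)$. For $y\ne y^*$, strict convexity gives $\E e^{bg_y(X)}<1$. A possible segment is specified by its starting time, two actions and two run lengths. Summing geometric series over the run lengths, the sum of $e^{b\cdot\text{gain}}$ over all possible segments has mean at most $Cn$. Since $u_+\le e^{bu}/b$, it follows that, for every threshold $\Gamma$,
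\[
\E\sum_r(G_r-\Gamma)_+\le Cne^{-b\Gamma}.
\]
For $\Gamma\ge2\gamma$ we have $G_r-2\gamma\le(1-2\gamma/\Gamma)G_r+(G_r-\Gamma)_+$. Letting $n\to\infty$,
\[
D_0-D(R)\le\Bigl(1-\frac{2\gamma}\Gamma\Bigr)\frac R\beta+Ce^{-b\Gamma}.
\]
With $b\Gamma=\ln(1/R)+2\ln\ln(1/R)$, the right side equals
\[
\frac R\beta-\Bigl(\frac{2\gamma b}\beta+o(1)\Bigr)\frac R{\ln(1/R)} .
\]
Letting $b\uparrow\beta$ proves the claim.

\end{document}
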